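\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
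\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\Ctr}{\mathsf C}

\title[A Brjuno Threshold]
{A Brjuno Threshold for Mixed Paracontrolled Operators with Quadratic Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 35Q41, 35R60, 11J70, 11P21}
\keywords{Paracontrolled operators; diagonal contractions; Brjuno condition;
lattice points; Gaussian free field}

\begin{document}

\begin{abstract}
We determine when the unrenormalized mixed paracontrolled operator
\[
  T_\Lambda(w)=I_i(w<\Psi_\Lambda)\circ\overline{\Psi_\Lambda}
\]
on $\T^d$, $d\ge3$, converges as the Galerkin cutoff is removed.  The two
channels are of Schr\"odinger type, with arbitrary real quadratic dispersion
forms $A_i,A_j$ and total gain $d-1-\frac1{2d+3}<\Gamma\le d$.  No phase gap is
assumed.  Convergence is equivalent to
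\[
  \sum_{\ell\in\Z^d:\ |A_i(\ell)-A_j(\ell)|\le1}\la\ell\ra^{-\Gamma}<\infty,
\]
and if this series diverges, no counterterm local in time produces a limit.
Distinct forms always lower the deterministic threshold $\Gamma>d$ to
$\Gamma>d-1$, and in general no further.  When $\Gamma=d-1$ and
$A_i-A_j=\ell_1^2-\theta^2\ell_2^2$, the operator converges exactly when
$\theta$ is a Brjuno number.  Under a definiteness condition involving a third
form, the same series decides operator-norm convergence of the propagators of a
linear Schr\"odinger system coupled through $\Psi_\Lambda$.  This includes
coupling through the Gaussian free field on $\T^3$.  We also treat plate
channels driven by white noise in dimensions six and seven.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Paracontrolled calculus \cite{GIP} reduces a singular stochastic equation to
the construction of finitely many random objects.  For the quadratic wave
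equation, Gubinelli, Koch and Oh \cite{GKO} introduced a random operator as one
of these objects.  Zhao \cite{Zhao} studied its general form
$I_i(w<\Psi_j)\circ\Psi_k$ on $\T^d$, where $I_i$ is a Duhamel operator and
$\Psi_j,\Psi_k$ are Gaussian fields.  Let $\Gamma$ be the sum of the Fourier
decay exponents of these three factors.  The product is classical if
$\Gamma>d$.  At Galerkin cutoff $\Lambda$ it splits as
\[
        T_\Lambda=D_\Lambda+B_\Lambda,\qquad D_\Lambda=\E T_\Lambda .
\]
Using random tensor estimates of the kind developed in \cite{DNY}, Zhao proves
that $B_\Lambda$ converges, between suitable spaces, as soon as $\Gamma>d/2$.
Convergence of the diagonal $D_\Lambda$ is left as a hypothesis.  It is verified
for wave and Klein--Gordon channels with distinct speeds, where the phase of the
contraction is bounded below at high frequency.

We ask how far the convergence of $T_\Lambda$ itself extends when there is no
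such phase gap.  We consider the dispersion relations
\[
        \omega_a(n)=A_a(n)+m_a,\qquad F:=A_i-A_j,
\]
where $A_i,A_j$ are real quadratic forms.  A phase gap corresponds to a definite
$F$.  For any other $F$, the phase criterion of
\cite[Assumption~2.4 and Remark~2.5]{Zhao} assigns no gain to the diagonal and
requires $\Gamma>d$.

Let $d\ge3$ and $d-1-\frac1{2d+3}<\Gamma\le d$.  For Schr\"odinger-type
channels, Theorem~\ref{thm:main} shows that $T_\Lambda$ converges if and only if
the increasing sequence
\begin{equation}\label{eq:S}
        S_\Lambda:=\sum_{|\ell|\le\Lambda,\ |F(\ell)|\le1}\la\ell\ra^{-\Gamma}
\end{equation}
has a finite limit $S_\infty$.  When $S_\infty=\infty$, the divergence is
already visible between test functions with disjoint time supports, so a mass
renormalization cannot remove it.  Proposition~\ref{prop:arith} decides the
convergence of the series for every $F$.  Each $F\ne0$ is admissible for
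$\Gamma>d-1$, and forms of rank one fail at $\Gamma=d-1$.  Thus the gain common
to all pairs of distinct forms is exactly one.  At this endpoint the answer is
arithmetic.  For $F(\ell)=\ell_1^2-\theta^2\ell_2^2$, convergence holds exactly
when $\theta$ is irrational and the denominators $q_k$ of its continued fraction
satisfy
\begin{equation}\label{eq:brjuno}
        \sum_k\frac{\log q_{k+1}}{q_k}<\infty .
\end{equation}
This is the Brjuno condition of holomorphic dynamics \cite{Brjuno,Yoccoz}.

The same threshold governs an evolution equation.  Let $\Psi(0)$ be the complex
massive Gaussian free field on $\T^3$, let $\Psi(t)=e^{\ii t\Delta}\Psi(0)$, and
let $\Psi_\Lambda$ be its Galerkin truncation.  For $0<\theta<1$ consider the
linear system
\begin{equation}\label{eq:example}
\begin{aligned}
        \ii\partial_tw&=-3\Delta w+\overline{\Psi_\Lambda}\,v,\\
        \ii\partial_tv&=-(\Delta+\partial_1^2-\theta^2\partial_2^2)v
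        +\Psi_\Lambda w,
\end{aligned}
\qquad 0\le t\le1 .
\end{equation}
Eliminating $v$ produces the mixed operator with $\Gamma=2=d-1$.  If $\theta$ is
a Brjuno number, Theorem~\ref{thm:system} shows that the propagators of
\eqref{eq:example} converge almost surely in operator norm on $L^2\times L^2$.
For every other $\theta$, no deterministic bounded self-adjoint counterterms
give norm convergence.  Moreover, for such $\theta$ the solutions of
\eqref{eq:example} with datum $(w,v)=(1,0)$ have no subsequence converging in
law in $C([0,1];H^s)$, however negative $s$ is.

The main step is a structure result for the lattice points at which a polynomial
with quadratic part $F$ is small.  If $F$ has rank at least two, then up to a
power-saving error these points lie in two rational hyperplanes, uniformly in
the lower-order terms.  This controls all input frequencies by the single series
\eqref{eq:S}.  For the system we must also avoid the logarithmic loss in the
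non-commutative Khintchine inequality, since it would change the condition
\eqref{eq:brjuno}.  We use the inequality of Bandeira, Boedihardjo and van
Handel \cite{BBvH} for this purpose.  The negative results for the system follow
from Gaussian integration by parts and unitarity, so cancellations between
Picard iterates cannot affect them.

The closest earlier work is \cite{Zhao}, whose centered estimate we use, and the
distinct-speed analysis in \cite{ZhaoColor,ZhaoWKG}.  The equal-speed wave
diagonal is treated in \cite{GKO} by a symmetry cancellation.  Oh \cite{Oh}
showed that the well-posedness threshold of a periodic coupled KdV system
depends on the Diophantine type of constants derived from its dispersion ratio;
see also \cite{AGT}.  We know of no earlier necessary and sufficient condition
of Brjuno type for a stochastic object or for the removal of a cutoff.  Rational
subspaces on which a form nearly vanishes are a known obstruction in the
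quantitative Oppenheim problem \cite{EMM,MM}.  Those results concern
nondegenerate forms and a fixed shift, whereas we need degenerate forms and
uniformity in the shift.  Our determinant argument goes back to Jarn\'{\i}k
\cite{Jarnik}; see also \cite{Huxley}.  Young integration in the interaction
representation is taken from \cite{Gubinelli,CG}, and the integration by parts
formula is known in random wave propagation as the Furutsu--Novikov formula
\cite{Novikov}.

The results are stated in Section~\ref{sec:setting} and proved in
Section~\ref{sec:proof}.  Section~\ref{sec:plate} applies the counting estimates
to stochastic plate channels.  Appendix~\ref{app:cf} translates the criterion
into continued fractions.

\section{Setting and main theorems}\label{sec:setting}

\subsection{Quadratic channels and Bony products}
We give $\T^d=(\R/2\pi\Z)^d$ its normalized measure and fix $0<T\le1$.  The
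letters $N,M,Q,\Lambda$ denote dyadic integers.  Implicit constants may depend
on $d$, $T$, the dispersion relations and the fixed exponents, but not on scales
or cutoffs.

\begin{assumption}[Quadratic channels]\label{ass:main}
Let $d\ge3$.  For $a\in\{i,j\}$ let $\omega_a=A_a+m_a$, where $A_a$ is a real
quadratic form and $m_a\in\R$.  Put $F=A_i-A_j$ and $\mu=m_i-m_j$.  The gains
$\lambda,\alpha\ge0$ satisfy
\begin{equation}\label{eq:range}
        d-1-\eta<\Gamma:=\lambda+2\alpha\le d,
        \qquad \eta:=\frac1{2d+3}.
\end{equation}
\end{assumption}

Let $(g_\ell)_{\ell\in\Z^d}$ be independent standard complex Gaussians, and set
\[
        \Psi_\Lambda(t,x)=\sum_{|\ell|\le\Lambda}
        \frac{g_\ell}{\la\ell\ra^\alpha}e^{\ii\ell\cdot x-\ii t\omega_j(\ell)},
        \qquad
        I_if(t)=\int_0^t\la D\ra^{-\lambda}e^{-\ii(t-s)\omega_i(D)}f(s)\dd s .
\]
With the fixed-aperture paraproduct $<$ and the resonant product $\circ$ of
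\cite[Section~2.1]{Zhao}, define
\[
        T_\Lambda(w)=I_i(w<\Psi_\Lambda)\circ\overline{\Psi_\Lambda},
        \qquad D_\Lambda=\E T_\Lambda,\qquad B_\Lambda=T_\Lambda-D_\Lambda .
\]
Writing $\Phi(q,\ell)=\omega_i(q+\ell)-\omega_j(\ell)$, we have
\begin{equation}\label{eq:D}
        \wh{D_\Lambda w}(q,t)=\sum_{|\ell|\le\Lambda}
        \frac{\chi(q,\ell)}{\la q+\ell\ra^\lambda\la\ell\ra^{2\alpha}}
        \int_0^te^{-\ii(t-s)\Phi(q,\ell)}\wh w(q,s)\dd s .
\end{equation}
Here $\chi$ is the product of the symbols of the two Bony products.  We use only
three of its properties: it is bounded, $\la q+\ell\ra\sim\la\ell\ra$ on its
support, and $\chi(0,\ell)=1$ for all large $\ell$.  Let $D^{(N)}$ be the sum in
\eqref{eq:D} taken over the shell $N/2<\max\{1,|\ell|\}\le N$, so that
$D_\Lambda=\sum_{N\le\Lambda}D^{(N)}$.

\subsection{Input and output spaces}
Fix $\sigma>d-\Gamma$ and $\beta<\Gamma-d$, and put
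\[
        E_T=C_TH^\sigma\cap C_T^1H^\beta .
\]
We use the following case of \cite[Theorem~A.1]{Zhao}.  Suppose that the
Gaussian legs are real with Fourier-diagonal covariance, that the product of the
three dyadic amplitudes is $O(N^{-\Gamma})$, and that each factor oscillates in
time at frequency $O(N^2)$.  If
\[
        \sum_N\sum_{Q,M\lesssim N}N^{d/2-\Gamma+\eps}M^\beta Q^{-\sigma}
        \bigl(M^{d/2+\eps}+Q^{d/2+\eps}\bigr)<\infty
\]
for some $\eps>0$, then
\begin{equation}\label{eq:B}
        B_\Lambda\ \text{converges in }\cL(C_TH^\sigma,C_TH^\beta),
        \ \text{almost surely and in }L^p(\Omega),\ p<\infty .
\end{equation}
The series converges for our exponents, because $\Gamma>d/2$.  The real and
imaginary parts of $\Psi_\Lambda$ have Fourier-diagonal covariance, and
$T_\Lambda$ is a linear combination of four blocks built from them.  Hence
\eqref{eq:B} holds under Assumption~\ref{ass:main}.

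\subsection{The resonance series}
For nonzero $\nu,\xi\in\R^d$, let $\delta(\nu,\xi)=|\nu\wedge\xi|/(|\nu||\xi|)$
be the sine of the angle between them.  This is a metric on the set of lines
through the origin.

\begin{definition}[Brjuno directions]\label{def:brjuno}
Let $\cV(\xi)$ be the set of primitive $\nu\in\Z^d$ with
$\delta(\nu,\xi)\le|\nu|^{-3}$.  Define
\[
        \cB_0(\xi)=\sum_{\nu\in\cV(\xi)}\frac1{|\nu|}\log\frac1{\delta(\nu,\xi)},
        \qquad
        \cB_\gamma(\xi)=\sum_{\nu\in\cV(\xi)}
        \frac{\delta(\nu,\xi)^{-\gamma/2}}{|\nu|}\quad(\gamma>0).
\]
These sums are infinite if $\xi$ is parallel to an integer vector.  We call
$\xi$ a Brjuno direction if $\cB_0(\xi)<\infty$.
\end{definition}

This is a condition on simultaneous approximation.  For
$\xi=(1,\theta,0,\dots,0)$ it reduces to \eqref{eq:brjuno}; see
Lemma~\ref{lem:cf}.

\begin{proposition}[Classification]\label{prop:arith}
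Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $F=0$, then $S_\infty=\infty$.
\item If $F$ has rank one, then $S_\infty<\infty$ exactly when $\Gamma>d-1$.
\item If $F$ is irreducible over $\R$, then $S_\infty<\infty$.
\item Let $F(x)=(\xi_1\cdot x)(\xi_2\cdot x)$ with $\xi_1,\xi_2$ linearly
independent.  If $\Gamma>d-1$, then $S_\infty<\infty$.  If $\Gamma=d-1-\gamma$
with $\gamma\ge0$, then $S_\infty<\infty$ exactly when
$\cB_\gamma(\xi_1)+\cB_\gamma(\xi_2)<\infty$.
\end{enumerate}
\end{proposition}

Every real quadratic form falls under one of these four cases.

\subsection{Main theorems}
We call an operator local in time if it does not enlarge the time support of a
smooth input.  Such an operator may be random and nonlocal in space.

\begin{theorem}[Exact criterion for the mixed operator]\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold.
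\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Gain without a phase gap.}  If $F\ne0$, then
\[
        \|D^{(N)}w\|_{C_TL^2}\lesssim N^{d-1-\Gamma}
        \bigl(\|w\|_{L_T^\infty L^2}+\|\partial_tw\|_{L_T^\infty L^2}\bigr).
\]
\item \textup{Convergence.}  If $S_\infty<\infty$, then $T_\Lambda$ converges in
$\cL(E_T,C_TH^\beta)$, almost surely and in $L^p(\Omega)$ for every finite $p$.
\item \textup{Nonlocal divergence.}  If $S_\infty=\infty$, there are
deterministic $w,\varphi\in C_c^\infty(0,T)$, independent of $x$ and with
disjoint supports, such that almost surely
\[
        \liminf_{\Lambda\to\infty}\frac1{S_\Lambda}
        \left|\int_0^T\!\!\int_{\T^d}T_\Lambda(w)\,\varphi\dd x\dd t\right|>0 .
\]
Consequently, if the operators $\Ctr_\Lambda$ are local in time, then almost
surely no subsequence of $(T_\Lambda-\Ctr_\Lambda)w$ converges in the sense of
space-time distributions.
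\end{enumerate}
\end{theorem}

For the second theorem, take a third dispersion relation $\omega_0=A_0+m_0$ of
the same type.  Let $U_\Lambda(t)$ be the unitary solution operator on
$L^2(\T^d)\times L^2(\T^d)$ of
\begin{equation}\label{eq:system}
        \ii\partial_t\begin{pmatrix}w\\v\end{pmatrix}
        =\begin{pmatrix}\omega_0(D)&\overline{\Psi_\Lambda}\\
        \Psi_\Lambda&\omega_i(D)\end{pmatrix}
        \begin{pmatrix}w\\v\end{pmatrix}.
\end{equation}

\begin{theorem}[Exact criterion for the propagator]\label{thm:system}
Let Assumption~\ref{ass:main} hold with $\lambda=0$, and suppose that the forms
$A_0+A_j$ and $A_0-A_i$ are definite.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Convergence.}  If $S_\infty<\infty$, then almost surely
$U_\Lambda(t)$ converges in operator norm, uniformly on $[0,T]$.
\item \textup{Failure of renormalization.}  Let $S_\infty=\infty$.  For each
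$\Lambda$, add to the Hamiltonian in \eqref{eq:system} a deterministic, strongly
continuous family $\Ctr_\Lambda(t)$ of bounded self-adjoint operators.  No bound
uniform in $\Lambda$ is required.  Then no subsequence of the resulting solution
operators converges in probability in operator norm, uniformly on $[0,T]$.
\item \textup{Loss of the mean.}  Let $\Gamma=d-1$ and $F\ne0$.  If
$(w_\Lambda,v_\Lambda)$ solves \eqref{eq:system} with a fixed deterministic
datum of norm one, then
\begin{equation}\label{eq:mean}
        \int_0^T\left|\int_0^te^{\ii sm_0}\,\E\,\wh w_\Lambda(0,s)\dd s\right|^2\dd t
        \lesssim\frac{\log(1+S_\Lambda)}{S_\Lambda}.
\end{equation}
If moreover $S_\infty=\infty$ and the first component of the datum has nonzero
spatial mean, then no subsequence of $w_\Lambda$ converges in law in $C_TH^s$,
for any $s\le0$.
\end{enumerate}
\end{theorem}

\begin{remark}[The three-dimensional example]
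System \eqref{eq:example} has $d=3$, $\alpha=1$, $A_0=3|n|^2$, $A_j=|n|^2$ and
$F=(n_1-\theta n_2)(n_1+\theta n_2)$.  The statements made about it in the
introduction follow from Theorem~\ref{thm:system},
Proposition~\ref{prop:arith}(d) and Lemma~\ref{lem:cf}.
\end{remark}

\begin{remark}[Range of exponents]
For $\Gamma>d-1$, Theorem~\ref{thm:main}(i) is the diagonal bound required in
\cite[Definition~2.3]{Zhao}, with gain $\Gamma-d+1$.  Smooth shell cutoffs make
no difference, since each $\ell$ is estimated separately.  The value of $\eta$
comes from the proof and has not been optimized.  We do not claim the
equivalences outside \eqref{eq:range}.
\end{remark}

\section{Proof of the theorems}\label{sec:proof}

\subsection{Lattice points near a quadric}
Let $\cP_F$ be the set of polynomials $\phi(x)=F(x)+u\cdot x+\tau$ with
$u\in\R^d$ and $\tau\in\R$.  It is invariant under translations of $x$, and it
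contains $\Phi(q,\cdot)$ for every $q$.  All estimates in this subsection are
uniform over $\phi\in\cP_F$.

We use two classical facts about a lattice of rank $k$ and covolume $\Delta$
\cite{Cassels}.  It has a basis with $\prod_a|b_a|\sim\Delta$.  By van der
Corput's extension of Minkowski's theorem, a symmetric convex body $K$ in its
span contains at least $2^{-k}\operatorname{vol}(K)/\Delta$ lattice points.

\begin{lemma}[Points in one lattice coset]\label{lem:layer}
Let $L\subset\Z^d$ be a lattice of rank $k\ge1$ and covolume $\Delta$.  Let
$\pi$ be the orthogonal projection onto its span, and let $\eps$ be the maximum
of $|F|$ on the unit sphere of that span.  Let $H$ be the intersection of a
translate of $L$ with a ball of radius $\rho\ge1$.  For $R\ge1$ and fixed $c>0$,
\begin{align}
        \#\{x\in H:|\phi(x)|\le R\}
        &\lesssim\rho^{k-1}\bigl(1+\Delta^{-1}\min\{\rho,\sqrt{R/\eps}\}\bigr),
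        \label{eq:layer-a}\\
        \#\{x\in H:|\phi(x)|\le1,\ |\pi\nabla\phi(x)|\ge c/\Delta\}
        &\lesssim_c\rho^{k-1}.\label{eq:layer-b}
\end{align}
\end{lemma}

\begin{proof}
Take a basis as above.  Then $1\le|b_a|\lesssim\Delta$, and by Cramer's rule the
$a$-th coordinate of a vector $x$ in the span is $O(|x|/|b_a|)$.  Therefore
\[
        \#H\lesssim\prod_a(1+\rho/|b_a|)\lesssim\rho^{k-1}+\rho^k/\Delta .
\]
This proves \eqref{eq:layer-a} with $\rho$ in place of the minimum, and it
proves both estimates if $\rho\le\Delta$.  Assume now that $\rho\ge\Delta$.

The covering radius of $L$ is $O(\Delta)$.  Every direction in the span can
therefore be approximated, to any fixed accuracy, by that of a vector $b\in L$
with $0<|b|\lesssim\Delta$.  A progression $x+\Z b$ that meets $H$ has at least
$\rho/|b|$ points in the doubled ball.  Hence $H$ is covered by
$O(\rho^{k-1}|b|/\Delta)$ such progressions.

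For \eqref{eq:layer-a}, choose $b$ with $|F(b)|\ge\eps|b|^2/2$.  On a line
parallel to $b$, the set $\{|\phi|\le R\}$ consists of at most two intervals of
length $O(\sqrt{R/\eps})$.  Each progression thus contributes
$O(1+\sqrt{R/\eps}/|b|)$ points, and \eqref{eq:layer-a} follows.

For \eqref{eq:layer-b}, choose $k$ vectors $b$ whose directions are close to an
orthonormal basis of the span.  At each point to be counted, the derivative of
$\phi$ in one of these directions has modulus $\gtrsim_c1/\Delta$.  On a line in
that direction, this condition and $|\phi|\le1$ define at most two intervals of
length $O_c(\Delta)$.  Each progression contributes $O_c(\Delta/|b|)$ points.
\end{proof}

Taking $L=\Z^d$ gives, for $F\ne0$ and any ball $B_\rho$ of radius $\rho\ge1$,
\begin{equation}\label{eq:crude}
        \#\{\ell\in\Z^d\cap B_\rho:|\phi(\ell)|\le R\}\lesssim R^{1/2}\rho^{d-1}.
\end{equation}

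\begin{lemma}[Covering by cubes]\label{lem:cubes}
Let $F\ne0$, $R\ge1$ and $1\le\rho\le N$.  The set
$\{x\in\R^d:|x|\le N,\ |\phi(x)|\le R\}$ meets $O(R^{1/2}(N/\rho)^{d-1})$ cubes
of a grid of side $\rho$.
\end{lemma}

\begin{proof}
By Taylor's formula, every point $x$ of such a cube satisfies $|x|\lesssim N$
and either $|\phi(x)|\lesssim R+\rho^2$ or
$|\phi(x)|\lesssim\rho|\partial_a\phi(x)|$ for some $a$.  The first set has
volume $O((R^{1/2}+\rho)N^{d-1})$, by integration along a direction in which $F$
does not vanish.  On almost every line parallel to the $a$-th axis, $\phi$ is a
nonzero polynomial, and $\phi'/\phi=\sum_z(x_a-z)^{-1}$, where $z$ runs over at
most two complex roots.  The second condition forces $x_a$ to lie within
$O(\rho)$ of a root, so it defines a set of volume $O(\rho N^{d-1})$.  Dividing
the total volume by $\rho^d$ proves the lemma.
\end{proof}

For a primitive $\nu\in\Z^d$, let $L_\nu=\Z^d\cap\nu^\perp$.  This lattice has
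rank $d-1$ and covolume $|\nu|$.  We call its cosets in $\Z^d$ the
$\nu$-layers, and we write $\pi_\nu$ and $\eps(\nu)$ for the corresponding
objects in Lemma~\ref{lem:layer}.

\begin{proposition}[Concentration on two layers]\label{prop:structure}
Let $F$ have rank at least two, let $R\ge1$, and put
$Z=\{\ell\in\Z^d:|\ell|\le N,\ |\phi(\ell)|\le R\}$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $F$ is irreducible over $\R$, then $\#Z\lesssim RN^{d-1-\eta}$.
\item If $F(x)=(\xi_1\cdot x)(\xi_2\cdot x)$, then all but $O(RN^{d-1-\eta})$
points of $Z$ lie in at most two layers.  The normal $\nu$ of each of these
layers satisfies $\nu\in\cV(\xi_a)$ and $\eps(\nu)\sim\delta(\nu,\xi_a)$ for
some $a\in\{1,2\}$.  When $\phi=F$, the layers pass through the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $r=N^{2\eta}$, so that $r^{-1/2}=r^{d+1}/N=N^{-\eta}$.  We use small
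constants $0<c_0\le c_1$ depending only on $F$.  Call a primitive vector $\nu$
\emph{exceptional} if
\begin{equation}\label{eq:exceptional}
        |\nu|\le r^{1/2},\qquad \eps(\nu)\le\frac{c_0}{r|\nu|^2}.
\end{equation}
For exceptional $\nu$, call $\ell\in Z$ \emph{$\nu$-flat} if
$|\pi_\nu\nabla\phi(\ell)|\le c_1/|\nu|$.

\smallskip\noindent\emph{Exceptional vectors.}
A quadratic form that vanishes on a hyperplane has a linear factor.  If $F$ is
irreducible, compactness therefore gives $\inf_\nu\eps(\nu)>0$, and no vector is
exceptional when $c_0$ is small.  In case (b), $\xi_1$ and $\xi_2$ are
independent, and so
\[
        \eps(\nu)\sim|\pi_\nu\xi_1|\,|\pi_\nu\xi_2|\sim\min_a\delta(\nu,\xi_a).
\]
An exceptional $\nu$ has $\eps(\nu)\le c_0|\nu|^{-4}$, so it belongs to
$\cV(\xi_a)$ for the minimizing index $a$.  Two nonparallel exceptional vectors
with the same index would satisfy
\[
        r^{-1}\le(|\nu||\nu'|)^{-1}\le\delta(\nu,\nu')\lesssim c_0r^{-1},
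\]
which is impossible for small $c_0$.  Up to sign, there are thus at most two
exceptional vectors.

\smallskip\noindent\emph{Points that are not flat.}
We show that only $O(RN^{d-1-\eta})$ points of $Z$ are flat for no exceptional
vector.  Adding a constant to $\phi$ does not affect the gradient condition.
After dividing $[-R,R]$ into $O(R)$ intervals, we may assume that $R=1$.

Let $G=C_0r^{d+1}$, with $C_0$ a large constant.  Since $F$ has rank at least
two, the set $\{|\nabla\phi|\le G\}$ has width $O(G)$ in two orthogonal
directions.  Its part in $\{|x|\le N\}$ is covered by $O((N/G)^{d-2})$ balls of
radius $G$.  By \eqref{eq:crude}, it contains
$O(N^{d-2}G)=O(N^{d-1-\eta})$ points of $Z$.

Now take a grid cube of side $r$ that contains a point $\ell_0\in Z$ with
$|\nabla\phi(\ell_0)|>G$.  Every $\ell\in Z$ in this cube satisfies
$|\nabla\phi(\ell_0)\cdot(\ell-\ell_0)|\lesssim r^2$.  The determinant of any
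$d$ of the vectors $\ell-\ell_0$ is therefore an integer of size
$O(r^{d+1}/G)$, and it vanishes if $C_0$ is large.  Hence the points of $Z$ in
the cube lie in a single $\nu$-layer, for some primitive $\nu$.  If $\nu$ is not
exceptional, \eqref{eq:layer-a} bounds their number by $O(r^{d-3/2})$.  If $\nu$
is exceptional, \eqref{eq:layer-b} shows that only $O(r^{d-2})$ of them are not
$\nu$-flat.  By Lemma~\ref{lem:cubes}, the total over all cubes is
\[
        O\bigl((N/r)^{d-1}r^{d-3/2}\bigr)=O(N^{d-1-\eta}).
\]

\smallskip\noindent\emph{Flat points.}
Fix an exceptional $\nu$, and write $\eps=\eps(\nu)$ and $e=\nu/|\nu|$.  The
symmetric matrix $\mathbf F$ of $F$ is within $\eps+2|\pi_\nu\mathbf Fe|$ of
$F(e)\,e\otimes e$, which has rank at most one.  Since $\eps\le c_0$ is small,
it follows that $|\pi_\nu\mathbf Fe|\gtrsim1$.  If $h$ is the difference of two
$\nu$-flat points, then
\[
        \bigl|(h\cdot e)\,\pi_\nu\mathbf Fe+\pi_\nu\mathbf F\pi_\nu h\bigr|
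        =|\pi_\nu\mathbf Fh|\le c_1/|\nu|,
\]
and hence $|h\cdot\nu|\lesssim c_1+\eps|\nu||h|$.  Put
$\rho=c_1/(\eps|\nu|)\in[1,\infty]$.  For small $c_1$, the integer $h\cdot\nu$
vanishes whenever $|h|\le2\sqrt d\,\rho$.

If $\rho\ge N$, all $\nu$-flat points lie in one $\nu$-layer.  When $\phi=F$
this layer is $L_\nu$, because the origin is $\nu$-flat.  If $\rho<N$, the
$\nu$-flat points in each cube of side $\rho$ lie in one layer.  By
Lemma~\ref{lem:cubes}, \eqref{eq:layer-a} and \eqref{eq:exceptional}, their
total number is then at most a constant times
\[
        R^{1/2}\Bigl(\frac N\rho\Bigr)^{d-1}\rho^{d-2}
        \Bigl(1+\frac{\sqrt{R/\eps}}{|\nu|}\Bigr)
        \lesssim RN^{d-1}\bigl(\eps|\nu|+\eps^{1/2}\bigr)
        \lesssim RN^{d-1-\eta}.\qedhere
\]
\end{proof}

\subsection{Loop sums and dyadic summation}
Fix $0<\kappa\le1/4$ with $3\kappa\le\Gamma-(d-1-\eta)$, and define
\begin{equation}\label{eq:z}
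        z_N=z_N(F):=N^{-\Gamma}\sup_{\phi\in\cP_F}
        \sum_{|\ell|\le N}\la\phi(\ell)\ra^{\kappa-1}.
\end{equation}
Since $\cP_F$ is translation invariant, the sum over any ball of radius $O(N)$
is $O(N^\Gamma z_N)$.  In particular $z_{2N}\lesssim z_N$.

\begin{proposition}[Uniform loop bounds]\label{prop:loop}
If $F\ne0$, then $z_N\lesssim N^{d-1-\Gamma}$.  If $F$ is irreducible over $\R$,
then $z_N\lesssim N^{-\kappa}$.  For every $F$,
\begin{equation}\label{eq:zS}
        \sum_{N\le\Lambda}z_N\sim S_\Lambda .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Propositions~\ref{prop:loop} and~\ref{prop:arith}]
Split the sum in \eqref{eq:z} according to the dyadic size $R$ of
$\la\phi(\ell)\ra$.  Since $\kappa<1/2$, the first bound follows from
\eqref{eq:crude}.  Let $Z_N$ be the number of $\ell$ with $|\ell|\le N$ and
$|F(\ell)|\le1$.  Then
\begin{equation}\label{eq:SZ}
        S_\Lambda\sim\sum_{N\le\Lambda}N^{-\Gamma}Z_N
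        \lesssim\sum_{N\le\Lambda}z_N,
        \qquad S_\Lambda\ge1 .
\end{equation}
If $F=0$, then $Z_N\sim N^d\sim N^\Gamma z_N$.  If $F$ has rank one, the set
$\{|x|\le N,\ |F(x)|\le1\}$ is a symmetric convex body of volume
$\sim N^{d-1}$, so $Z_N\sim N^{d-1}\sim N^\Gamma z_N$.  All assertions follow in
these two cases.

Let $F$ have rank at least two.  The points with $|\phi|>N^2$, together with the
$O(RN^{d-1-\eta})$ points of Proposition~\ref{prop:structure} for each
$R\le N^2$, contribute to $z_N$ at most a constant times
\[
        N^{-\Gamma}\Bigl(N^{d-2+2\kappa}+\sum_{R\le N^2}R^\kappa N^{d-1-\eta}\Bigr)
        \lesssim N^{-\kappa}.
\]
This settles the irreducible case.

It remains to treat $F=(\xi_1\cdot x)(\xi_2\cdot x)$.  Put $\gamma=d-1-\Gamma<1$.
We write $\sum_{a,\nu}$ for the sum over $a\in\{1,2\}$ and $\nu\in\cV(\xi_a)$,
and we abbreviate $\delta=\delta(\nu,\xi_a)$.  Applying \eqref{eq:layer-a} to
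the two layers gives
\begin{equation}\label{eq:z-upper}
        z_N\lesssim N^{-\kappa}
        +N^{\gamma-1}\sum_{a,\nu}\frac{\min\{N,\delta^{-1/2}\}}{|\nu|}.
\end{equation}

If $\nu,\nu'\in\cV(\xi_a)$ are not parallel and $|\nu|\le|\nu'|$, then
$(|\nu||\nu'|)^{-1}\le\delta(\nu,\nu')\le2|\nu|^{-3}$.  Thus
$|\nu'|\ge|\nu|^2/2$, and every nonempty $\mathcal W\subset\cV(\xi_a)$ satisfies
\begin{equation}\label{eq:lacunary}
        \sum_{\nu\in\mathcal W}|\nu|^{-1}
        \lesssim\max_{\nu\in\mathcal W}|\nu|^{-1}\le1 .
\end{equation}
On $L_\nu$ we have $|F(\ell)|\lesssim\delta|\ell|^2$.  If $N\le c\delta^{-1/2}$
with $c$ small, all points of $L_\nu$ in the ball of radius $N$ are counted by
$Z_N$, and the convex body theorem gives $Z_N\gtrsim N^{d-1}/|\nu|$.  By
\eqref{eq:lacunary}, these lower bounds may be added at the cost of a constant.
Then \eqref{eq:SZ} yields
\begin{equation}\label{eq:S-lower}
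        S_\Lambda\gtrsim1+\sum_{a,\nu}\frac1{|\nu|}
        \sum_{N\le\min\{\Lambda,\,c\delta^{-1/2}\}}N^\gamma .
\end{equation}
For $N>c\delta^{-1/2}$ the terms $N^{\gamma-1}\delta^{-1/2}$ decay
geometrically, so
\[
        \sum_{N\le\Lambda}N^{\gamma-1}\min\{N,\delta^{-1/2}\}
        \lesssim1+\sum_{N\le\min\{\Lambda,\,c\delta^{-1/2}\}}N^\gamma .
\]
By \eqref{eq:z-upper} and \eqref{eq:lacunary}, $\sum_{N\le\Lambda}z_N$ is
therefore bounded by a constant times the right side of \eqref{eq:S-lower}.
Together with \eqref{eq:SZ}, this proves \eqref{eq:zS} and shows that the two
sides of \eqref{eq:S-lower} are comparable.

Finally let $\Lambda\to\infty$.  One plus the inner sum in \eqref{eq:S-lower} is
then comparable to $1$ if $\gamma<0$, to $1+\log(1/\delta)$ if $\gamma=0$, and
to $\delta^{-\gamma/2}$ if $\gamma>0$.  In view of \eqref{eq:lacunary}, this
proves Proposition~\ref{prop:arith}(d).
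\end{proof}

\subsection{The mixed operator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Writing $f(s)=f(0)+\int_0^sf'$ gives, for $y\in\R$ and $0\le t\le1$,
\begin{equation}\label{eq:volterra}
        \left|\int_0^te^{-\ii(t-s)y}f(s)\dd s\right|
        \lesssim\la y\ra^{-1}\Bigl(|f(0)|+\int_0^t|f'(s)|\dd s\Bigr).
\end{equation}
We insert this in \eqref{eq:D} and use $\Phi(q,\cdot)\in\cP_F$.  Minkowski's
inequality then gives, for every $\beta'\in\R$,
\begin{equation}\label{eq:DN}
        \|D^{(N)}w\|_{C_TH^{\beta'}}\lesssim z_N
        \bigl(\|w\|_{L_T^\infty H^{\beta'}}
        +\|\partial_tw\|_{L_T^\infty H^{\beta'}}\bigr).
\end{equation}
Parts (i) and (ii) follow from Proposition~\ref{prop:loop} and \eqref{eq:B}.

For (iii), let $h>0$ be small.  Take a nonnegative $w_h\in C_c^\infty(0,h)$ of
integral one.  Take $\varphi_h\in C_c^\infty(2h,T)$, with total variation
bounded uniformly in $h$, such that $\varphi_h(t)\to T-t$ in $L^1(0,T)$ as
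$h\to0$.  Put
\[
        \psi_h(y)=\iint\varphi_h(t)w_h(s)e^{-\ii(t-s)y}\dd s\dd t,
        \qquad
        \psi_0(y)=\int_0^T(T-t)e^{-\ii ty}\dd t .
\]
Both functions are $O(\la y\ra^{-1})$ uniformly in $h$, and $\psi_h\to\psi_0$
locally uniformly.  Hence
\[
        \eps_h:=\sup_y\la y\ra^{1-\kappa}|\psi_h(y)-\psi_0(y)|\longrightarrow0 .
\]
Moreover, $\operatorname{Re}\psi_0(y)=(1-\cos Ty)/y^2$ is nonnegative, and it is
bounded below by a positive constant on $[-1,1]$.

Set $w=e^{-\ii\mu t}w_h$ and $\varphi=e^{\ii\mu t}\varphi_h$.  Since
$\Phi(0,\ell)=F(\ell)+\mu$, formulas \eqref{eq:D} and \eqref{eq:zS} give
\[
\begin{aligned}
        \operatorname{Re}\int_0^T\varphi\,D_\Lambda w\dd t
        &=\sum_{|\ell|\le\Lambda}\la\ell\ra^{-\Gamma}
        \operatorname{Re}\psi_h(F(\ell))+O(1)\\
        &\ge cS_\Lambda-\eps_h\sum_{|\ell|\le\Lambda}
        \la\ell\ra^{-\Gamma}\la F(\ell)\ra^{\kappa-1}-C
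        \ \ge\ (c-C\eps_h)S_\Lambda-C .
\end{aligned}
\]
Fix $h$ with $C\eps_h\le c/2$.  The contribution of $B_\Lambda$ is almost surely
bounded, by \eqref{eq:B}.  This proves the lower bound in (iii).  An operator
that is local in time contributes nothing to this pairing.
\end{proof}

\subsection{Convergence of the propagators}\label{sec:propagator}
For the rest of this section we assume the hypotheses of
Theorem~\ref{thm:system}; in particular $\Gamma=2\alpha$.  Let
$e_q=(e^{\ii q\cdot x},0)$ and $f_n=(0,e^{\ii n\cdot x})$, and put
\[
        \Theta(n,q)=\omega_i(n)-\omega_0(q)-\omega_j(n-q).
\]
Define
\[
        X_\Lambda(t)_{n,q}=\one_{|n-q|\le\Lambda}\frac{g_{n-q}}{\la n-q\ra^\alpha}
        \int_0^te^{\ii s\Theta(n,q)}\dd s,
        \qquad
        \X_\Lambda=\begin{pmatrix}0&X_\Lambda^*\\X_\Lambda&0\end{pmatrix}.
\]
For fixed $\Lambda$, the strong derivative $\X_\Lambda'$ is bounded,
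self-adjoint and strongly continuous.  The Dyson series therefore defines
unitary operators $W_\Lambda(t,s)$, Lipschitz in operator norm, with
\begin{equation}\label{eq:W}
        W_\Lambda(t,s)=1-\ii\int_s^t\X_\Lambda'(\tau)W_\Lambda(\tau,s)\dd\tau .
\end{equation}
We have $U_\Lambda(t)=e^{-\ii tH_0}W_\Lambda(t,0)$, where
$H_0=\operatorname{diag}(\omega_0(D),\omega_i(D))$.

\begin{lemma}[Gaussian convolution matrices]\label{lem:matrix}
Let $Y_{n,q}=g_{n-q}h_{n,q}$, where $h$ is deterministic and supported in
$|n|,|q|\le N$.  Put
\[
        \mathsf c^2=\max_q\sum_n|h_{n,q}|^2,\qquad
        \mathsf r^2=\max_n\sum_q|h_{n,q}|^2,\qquad
        \mathsf d^2=\max_\ell\sum_{n-q=\ell}|h_{n,q}|^2 .
\]
Then, for every finite $p\ge1$,
\[
        (\E\|Y\|^p)^{1/p}\lesssim_p\min\bigl\{
        (\log2N)^{1/2}(\mathsf c+\mathsf r),\
        \mathsf c+\mathsf r+(\log2N)^{3/2}\mathsf d\bigr\}.
\]
\end{lemma}

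\begin{proof}
Consider a sum $\sum_\ell\gamma_\ell M_\ell$ with independent standard real
Gaussians $\gamma_\ell$ and complex $m\times m$ matrices $M_\ell$, $m\ge2$.  Set
\[
        \mathsf s^2=\Bigl\|\sum_\ell M_\ell^*M_\ell\Bigr\|
        +\Bigl\|\sum_\ell M_\ell M_\ell^*\Bigr\|,
        \qquad
        \mathsf v^2=\sup_{\|K\|_{\rm HS}\le1}\sum_\ell
        |\operatorname{Tr}(M_\ell K)|^2 .
\]
The expected operator norm of the sum is $O(\mathsf s(\log m)^{1/2})$ by the
non-commutative Khintchine inequality, and it is
$O(\mathsf s+\mathsf v(\log m)^{3/2})$ by
\cite[Corollary~2.2 and Lemma~2.5]{BBvH}.  We apply this to the real and
imaginary parts of the $g_\ell$, with $(M_\ell)_{n,q}=\one_{n-q=\ell}h_{n,q}$.
The two sums defining $\mathsf s$ are diagonal matrices, of norms $\mathsf c^2$
and $\mathsf r^2$.  The $M_\ell$ have disjoint supports, so
$\mathsf v=\mathsf d$.  Finally, all moments of the norm of a Gaussian vector
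are comparable \cite{LT}.
\end{proof}

Put $b=\frac12+\frac\kappa4$.  We write $[Y]$ for the $b$-H\"older seminorm on
$[0,T]$ of an operator-valued path $Y$, and $[Y]_I$ for the same seminorm on a
subinterval $I$.

\begin{proposition}[The integrated coupling]\label{prop:driver}
Let $X_\Lambda^{n}$ denote the $n$-th row of $X_\Lambda$.  Then
\begin{equation}\label{eq:driver}
        \E\bigl([X_\Lambda]^2\bigr)\lesssim S_\Lambda,
        \qquad
        \E\bigl([X_\Lambda^{n}]^2\bigr)\lesssim\la n\ra^{-\kappa}.
\end{equation}
If $S_\infty<\infty$, then almost surely $[X_\Lambda-X_{\Lambda'}]\to0$ as
$\Lambda,\Lambda'\to\infty$.
\end{proposition}

\begin{proof}
Write $\ell=n-q$.  The matrix $|t-s|^{-(1+\kappa)/2}(X_\Lambda(t)-X_\Lambda(s))$
has entries $g_\ell h_{n,q}$.  Since
$|\int_s^te^{\ii\tau\Theta}\dd\tau|\lesssim\min\{|t-s|,\la\Theta\ra^{-1}\}$,
\begin{equation}\label{eq:h}
        |h_{n,q}|^2\lesssim\la\ell\ra^{-\Gamma}\la\Theta(n,q)\ra^{\kappa-1}.
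\end{equation}
Group the entries of $X_\Lambda$ according to $N/2<\max\{1,|n|,|q|\}\le N$.  Fix
a small $c>0$.  Let $Y_N$ consist of the entries of the $N$-th group with
$\min\{|n|,|\ell|\}\ge cN$, and let $\widetilde Y_N$ consist of the others.

Along a column, a row and a diagonal, the phase $\Theta$ is a polynomial with
quadratic part $F$, $-(A_0+A_j)$ and $A_i-A_0$, respectively.  The last two
forms are definite, hence irreducible.  For $Y_N$, \eqref{eq:h} and
Proposition~\ref{prop:loop} therefore give
\[
        \mathsf c^2\lesssim z_N(F),\qquad
        \mathsf r^2+\mathsf d^2\lesssim N^{-\kappa}.
\]
On the support of $\widetilde Y_N$ we have $\la q\ra\sim N$, and $\Theta$
differs by $O(cN^2+1)$ from either $(A_i-A_0)(q)$ or $-(A_0+A_j)(q)$.  Thus
$\la\Theta\ra\gtrsim N^2$ if $c$ is small.  For $\widetilde Y_N$ we obtain
\[
        \mathsf c^2+\mathsf r^2\lesssim N^{2\kappa-2}
        \sum_{|\ell|\le2N}\la\ell\ra^{-\Gamma}\lesssim N^{-\kappa}.
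\]
We use the second bound of Lemma~\ref{lem:matrix} for $Y_N$ and the first for
$\widetilde Y_N$.  Kolmogorov's continuity estimate, with $p>4/\kappa$, has a
constant independent of the Banach space.  It gives
\begin{equation}\label{eq:blocks}
        \E\bigl([Y_N]^2\bigr)\lesssim z_N+N^{-\kappa/2},
        \qquad
        \E\bigl([\widetilde Y_N]^2\bigr)\lesssim N^{-\kappa/2}.
\end{equation}
The rows of $Y_N$ satisfy $cN\le|n|\le N$, and these annuli have bounded
overlap.  Consequently
\begin{equation}\label{eq:square-sum}
        [X_\Lambda]^2\lesssim\sum_N[Y_N]^2
        +\Bigl(\sum_N[\widetilde Y_N]\Bigr)^2 .
\end{equation}
Since $Y_N=0$ for $N>\Lambda/c$, the first bound in \eqref{eq:driver} follows
from \eqref{eq:zS} and $z_{2N}\lesssim z_N$.  The bounds on $\mathsf r$ give
$\sum_q|h_{n,q}|^2\lesssim\la n\ra^{-\kappa}$.  Gaussian moment comparison and
Kolmogorov's estimate then give the second bound.

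Estimates \eqref{eq:blocks} and \eqref{eq:square-sum} also hold for
$X_{\Lambda'}-X_\Lambda$ with $\Lambda'>\Lambda$, and then only $N\ge\Lambda/2$
occurs.  If $S_\infty<\infty$, it follows that
$\sup_{\Lambda'>\Lambda}\E([X_{\Lambda'}-X_\Lambda]^2)\to0$.  The increments
$X_{2\Lambda}-X_\Lambda$ are independent and symmetric.  By L\'evy's inequality
\cite{LT}, the supremum can be moved inside the expectation at the cost of a
factor two.  This proves the almost sure Cauchy property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}\textup{(i)}]
We use Young's inequality \cite{Young} in its standard Banach-valued form.  If
two $b$-H\"older paths $x,y$ are multiplied by a bilinear map of norm at most
one, then, since $b>1/2$,
\begin{equation}\label{eq:young}
        \Bigl\|\int_s^t\mathrm dx(\tau)\,\bigl(y(\tau)-y(s)\bigr)\Bigr\|
        \le C_b[x]\,[y]_{[s,t]}|t-s|^{2b}.
\end{equation}
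Let $W=W_\Lambda(\cdot,s)$.  By \eqref{eq:W} and unitarity,
$[W]_I\le[X_\Lambda]+C_b[X_\Lambda][W]_I|I|^b$.  Hence
$[W]_I\le2[X_\Lambda]$ whenever $C_b[X_\Lambda]|I|^b\le1/2$.  On any longer
interval the increment of $W$ is at most $2\le4C_b[X_\Lambda]|I|^b$.  Therefore
\begin{equation}\label{eq:W-holder}
        [W_\Lambda(\cdot,s)]\lesssim[X_\Lambda].
\end{equation}
Differentiating the product of two propagators gives
\[
        W_\Lambda(t,0)^*W_{\Lambda'}(t,0)-1
        =\ii\int_0^tW_\Lambda(\tau,0)^*
        \bigl(\X_\Lambda'-\X_{\Lambda'}'\bigr)(\tau)\,W_{\Lambda'}(\tau,0)\dd\tau .
\]
Apply \eqref{eq:young} with $y(\tau)$ equal to the map
$K\mapsto W_\Lambda(\tau,0)^*KW_{\Lambda'}(\tau,0)$.  By \eqref{eq:W-holder},
\[
        \sup_{t\le T}\|U_\Lambda(t)-U_{\Lambda'}(t)\|
        \lesssim[X_\Lambda-X_{\Lambda'}]
        \bigl(1+[X_\Lambda]+[X_{\Lambda'}]\bigr).
\]
The right side tends to zero almost surely, by Proposition~\ref{prop:driver}.
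\end{proof}

\subsection{The obstruction from unitarity}
Define operators $J_\ell(s)$ of norm one by
\[
        J_\ell(s)e_q=e^{\ii s\Theta(q+\ell,q)}f_{q+\ell},\qquad J_\ell(s)f_n=0 .
\]
We write $\Theta_\ell=\Theta(\ell,0)=F(\ell)+\mu-m_0$.  These numbers are
bounded on the resonance set $\{|F(\ell)|\le1\}$.  Inner products are linear in
the first argument.

\begin{lemma}[Unitarity bound]\label{lem:unitarity}
Let $W(t,s)$ be the propagator of \eqref{eq:system} in the interaction
representation, possibly with a counterterm as in Theorem~\ref{thm:system}(ii).
For a deterministic unit vector $u_0$, set
\[
        G_\ell(t,s)=\E\bigl\la W(t,s)J_\ell(s)W(s,0)u_0,f_\ell\bigr\ra .
\]
Then, for every $t\in[0,T]$,
\begin{equation}\label{eq:unitarity}
        \sum_{|\ell|\le\Lambda}\la\ell\ra^{-\Gamma}
        \left|\int_0^tG_\ell(t,s)\dd s\right|^2\le1 .
\end{equation}
\end{lemma}

\begin{proof}
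Let $|\ell|\le\Lambda$.  The counterterm is deterministic, so the Wirtinger
derivative of the generator with respect to $g_\ell$ is
$\la\ell\ra^{-\alpha}J_\ell(s)$.  Duhamel's formula gives
\[
        \partial_{g_\ell}W(t,0)
        =-\ii\la\ell\ra^{-\alpha}\int_0^tW(t,s)J_\ell(s)W(s,0)\dd s .
\]
The function $V_\ell=\la W(t,0)u_0,f_\ell\ra$ is bounded and has bounded first
derivatives.  Gaussian integration by parts therefore yields
\[
        \E(\overline{g_\ell}V_\ell)=\E\,\partial_{g_\ell}V_\ell
        =-\ii\la\ell\ra^{-\alpha}\int_0^tG_\ell(t,s)\dd s .
\]
Now $|\E(\overline{g_\ell}V_\ell)|^2\le\E|V_\ell|^2$, and
$\sum_\ell|V_\ell|^2\le1$ by unitarity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}\textup{(ii)}]
Let $W_\Lambda$ now include the counterterm, and suppose that a subsequence of
the solution operators converges.  Since they are unitary, the corresponding
$W_\Lambda(\cdot,0)$ are Cauchy for the norm $\E\sup_{t\le T}\|\cdot\|$.  Each
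of them is norm continuous in $t$, because its generator is bounded.  Hence,
with the supremum taken along the subsequence,
\[
        \zeta(h):=\sup_\Lambda\E\sup_{t\le h}\|W_\Lambda(t,0)-1\|
        \longrightarrow0\qquad(h\to0).
\]
Take $u_0=e_0$ in Lemma~\ref{lem:unitarity}.  Since
$W_\Lambda(h,s)=W_\Lambda(h,0)W_\Lambda(s,0)^*$, we have
$|G_\ell(h,s)-e^{\ii s\Theta_\ell}|\le3\zeta(h)$ for $0\le s\le h$.  We can thus
fix $h>0$, independent of $\Lambda$, such that
$\operatorname{Re}G_\ell(h,s)\ge1/2$ whenever $|F(\ell)|\le1$.  Then
\eqref{eq:unitarity} gives $S_\Lambda\le4h^{-2}$ along the subsequence.  This
contradicts $S_\infty=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}\textup{(iii)}]
There is now no counterterm.  We first show that high modes of the second
component evolve almost freely.  Take the row of \eqref{eq:W} corresponding to
$f_\ell$, and apply \eqref{eq:young} and \eqref{eq:W-holder}.  This gives
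\[
        \|(W_\Lambda(t,s)^*-1)f_\ell\|
        \lesssim[X_\Lambda^{\ell}]\bigl(1+[X_\Lambda]\bigr).
\]
Let $u_0$ be the datum, and put
$y(s)=\E\la W_\Lambda(s,0)u_0,e_0\ra=e^{\ii sm_0}\E\,\wh w_\Lambda(0,s)$.  By
\eqref{eq:driver} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:G}
        |G_\ell(t,s)-e^{\ii s\Theta_\ell}y(s)|^2
        \lesssim\min\{1,\la\ell\ra^{-\kappa}S_\Lambda\}.
\end{equation}
Set $\mathcal Y(t)=\int_0^ty(s)\dd s$ and
$\mathcal Y_\ell(t)=\int_0^te^{\ii s\Theta_\ell}y(s)\dd s$.  Integration by
parts gives
\[
        \mathcal Y(t)=e^{-\ii t\Theta_\ell}\mathcal Y_\ell(t)
        +\ii\Theta_\ell\int_0^te^{-\ii s\Theta_\ell}\mathcal Y_\ell(s)\dd s,
\]
so $\|\mathcal Y\|_{L^2(0,T)}\lesssim\|\mathcal Y_\ell\|_{L^2(0,T)}$ on the
resonance set.  Restrict \eqref{eq:unitarity} to that set and integrate in $t$.
Using \eqref{eq:G}, and then \eqref{eq:crude} with $\Gamma=d-1$, we obtain
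\[
        S_\Lambda\|\mathcal Y\|_{L^2(0,T)}^2
        \lesssim1+\sum_N\min\{1,N^{-\kappa}S_\Lambda\}
        \lesssim\log(1+S_\Lambda).
\]
This is \eqref{eq:mean}.

Suppose that $S_\infty=\infty$ and that a subsequence of $w_\Lambda$ converges
in law in $C_TH^s$.  Since $|\wh w_\Lambda(0,t)|\le1$, the corresponding
functions $y$ converge pointwise and boundedly to a continuous function.  Its
value at $t=0$ is the spatial mean of the first component of the datum.  By
\eqref{eq:mean}, its primitive vanishes identically.  Hence that mean is zero.
\end{proof}

\section{A diagonal estimate for stochastic plate channels}\label{sec:plate}

We finish with the counterpart of \cite[Proposition~4.1]{Zhao} for the plate
operators $\partial_t^2+\omega_a(D)^2$.  Let $A_i,A_j$ be positive definite and
let $m_i,m_j>0$.  In this section $I_i$ has multiplier
$\sin(t\omega_i)/\omega_i$, and $\Psi$ is the real solution of
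$(\partial_t^2+\omega_j(D)^2)\Psi=\dot W$ with zero data, where $\dot W$ is
space-time white noise.  We set
$T_\Lambda(w)=I_i(w<\Psi_\Lambda)\circ\Psi_\Lambda$.  All three gains equal two,
so $\Gamma=6$.  The product is classical for $d\le5$.  For $d\in\{6,7\}$,
\eqref{eq:range} and \eqref{eq:B} hold.  Dimension seven is the endpoint
$\alpha=2d/7$ of the equal-gain window in \cite[Remark~2.9]{Zhao}.

\begin{proposition}[Anisotropic plate diagonals]\label{prop:plate}
Let $d\in\{6,7\}$, and define $S_\Lambda$ by \eqref{eq:S} with $\Gamma=6$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $S_\infty<\infty$, then $T_\Lambda$ converges as in
Theorem~\ref{thm:main}(ii).  For $d=6$ this holds whenever $A_i\ne A_j$.
\item Let $d=7$, let $F$ have rank at least two, and let $S_\infty=\infty$.
There are constants $c_\Lambda\sim S_\Lambda$ such that, almost surely, for
every $w\in C^1([0,T])$ independent of $x$,
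\[
        c_\Lambda^{-1}T_\Lambda(w)\longrightarrow
        \int_0^ts\sin(\mu(t-s))\,w(s)\dd s\qquad\text{in }C_TH^\beta .
\]
\end{enumerate}
In particular, if $d=7$, $m_i\ne m_j$ and $F=\ell_1^2-\theta^2\ell_2^2$ with
$\theta\ne0$, then $T_\Lambda$ converges if and only if $\theta$ is a Brjuno
number.
\end{proposition}

\begin{proof}
For $s\le t$, the It\^o isometry gives
\[
        \E\bigl(\wh\Psi(\ell,s)\wh\Psi(-\ell,t)\bigr)
        =\frac{s\cos((t-s)\omega_j(\ell))}{2\omega_j(\ell)^2}
        +O(\omega_j(\ell)^{-3}).
\]
The $\ell$-th summand of the diagonal kernel is therefore $\chi(q,\ell)$ times
\[
        \frac{s\bigl[\sin((t-s)\Phi(q,\ell))
        +\sin\bigl((t-s)(\omega_i(q+\ell)+\omega_j(\ell))\bigr)\bigr]}
        {4\omega_i(q+\ell)\omega_j(\ell)^2}+O(\la\ell\ra^{-8}).
\]
The second phase is $\gtrsim\la\ell\ra^2$.  Applying \eqref{eq:volterra} to
$f(s)=s\wh w(q,s)$ gives \eqref{eq:DN} with $z_N+N^{d-8}$ in place of $z_N$.
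This proves (a).

In (b), Proposition~\ref{prop:arith} shows that
$F=(\xi_1\cdot x)(\xi_2\cdot x)$ with independent factors.  We claim that, for
fixed $0<\tau\le1\le R$,
\begin{equation}\label{eq:annulus}
        \sum_{\tau\le|F(\ell)|\le R}\la\ell\ra^{1-d}<\infty .
\end{equation}
Apply Proposition~\ref{prop:structure} with $\phi=F$ on each dyadic shell.  Up
to a summable error, only the points of two lattices $L_\nu$ remain.  If such a
point has $|\ell|\le N$ and $|F(\ell)|\ge\tau$, then
$N\gtrsim_\tau\delta^{-1/2}$, where $\delta=\delta(\nu,\xi_a)>0$.  By
\eqref{eq:layer-a} and \eqref{eq:lacunary}, the sum in \eqref{eq:annulus} is at
most a constant, depending on $\tau$ and $R$, times
\[
        1+\sum_{a,\nu}\ \sum_{N\gtrsim_\tau\delta^{-1/2}}
        \frac{\delta^{-1/2}}{N|\nu|}
        \lesssim_\tau1+\sum_{a,\nu}\frac1{|\nu|}<\infty .
\]
This proves the claim.

Put $b_\ell=(4\omega_i(\ell)\omega_j(\ell)^2)^{-1}$, and let $c_\Lambda$ be the
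sum of $b_\ell$ over $|\ell|\le\Lambda$ with $|F(\ell)|\le1$.  Then
$c_\Lambda\sim S_\Lambda$, and
\[
        D_\Lambda w(t)=\sum_{|\ell|\le\Lambda}b_\ell\,\psi(t,F(\ell))+O(1),
        \qquad
        \psi(t,y)=\int_0^ts\sin((t-s)(y+\mu))w(s)\dd s .
\]
Uniformly in $t$, the function $\psi(t,\cdot)$ is Lipschitz and
$O(\la y\ra^{-1})$.  The terms with $|F(\ell)|>R$ contribute
$O(R^{-\kappa}S_\Lambda)$, by \eqref{eq:zS}.  Those with
$\tau\le|F(\ell)|\le R$ contribute $O_{\tau,R}(1)$, by \eqref{eq:annulus}.  The
remaining terms sum to $(c_\Lambda+O_\tau(1))(\psi(t,0)+O(\tau))$.  Divide by
$c_\Lambda$, let $\Lambda\to\infty$, and then let $\tau\to0$ and $R\to\infty$.
Together with \eqref{eq:B}, this proves (b).  The last assertion follows from
Proposition~\ref{prop:arith} and Lemma~\ref{lem:cf}, since the limit in (b) is
nonzero for $w=1$ and $\mu\ne0$.
\end{proof}

\appendix

\section{Continued-fraction form of the criterion}\label{app:cf}

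\begin{lemma}\label{lem:cf}
Let $\theta$ be irrational with convergents $p_k/q_k$, and let
$\xi=(1,\pm\theta,0,\dots,0)$.  Then $\cB_0(\xi)<\infty$ if and only if
\eqref{eq:brjuno} holds.  For $0<\gamma<2/3$, $\cB_\gamma(\xi)<\infty$ if and
only if $\sum_kq_k^{-1}(q_kq_{k+1})^{\gamma/2}<\infty$.
\end{lemma}

\begin{proof}
By reflection we may take the plus sign.  Write $\nu=(q,p,\nu')$ with
$\nu'\in\Z^{d-2}$.  Then
\[
        |\nu|\,\delta(\nu,\xi)=\operatorname{dist}(\nu,\R\xi)
        \sim|q\theta-p|+|\nu'| .
\]
Every large $\nu\in\cV(\xi)$ therefore has $\nu'=0$ and
$|q\theta-p|\lesssim q^{-2}$.  By Legendre's theorem, $\nu=\pm(q_k,p_k,0)$ for
some $k$.  For these vectors $|\nu|\sim q_k$ and
$\delta(\nu,\xi)\sim(q_kq_{k+1})^{-1}$.  Conversely, if
$(q_k,p_k,0)\notin\cV(\xi)$, then $q_{k+1}\lesssim q_k^2$.  Since $q_k$ grows at
least geometrically, these indices contribute a finite amount to both series,
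and $\sum_kq_k^{-1}\log q_k<\infty$.  Both assertions follow.
\end{proof}

\begin{remark}[Thresholds below the endpoint]
Let $F=\ell_1^2-\theta^2\ell_2^2$, and let
$\mu_\theta=1+\limsup_k\log q_{k+1}/\log q_k$ be the irrationality exponent of
$\theta$.  Within the range \eqref{eq:range}, Lemma~\ref{lem:cf} and
Theorem~\ref{thm:main} give convergence of $T_\Lambda$ for
$\Gamma>d-1-2/\mu_\theta$ and divergence for $\Gamma<d-1-2/\mu_\theta$.  Since
$\mu_\theta$ takes every value in $[2,\infty]$, every number in
$(d-1-\eta,d-1]$ is the exact threshold for some pair of channels.
\end{remark}

\end{document}
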